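\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\fr}{\mathrm{f}}

\begin{document}

\title{Self-Averaging of the Ising Magnetisation at and near Criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the relative variance $R_L$ of the absolute magnetisation of the nearest-neighbour Ising model on the $d$-dimensional torus of even side $L$. This is the error floor that remains when a whole configuration is observed. For every $d\ge2$ we prove that, at the critical point, $R_L$ exceeds a positive constant on a positive proportion of dyadic scales. In particular, the critical Binder ratio does not tend to $1$ in three dimensions. For $d\ge3$ we prove that $R_L$ lies within $CL^{-1/40}/|\beta-\beta_c|$ of $\pi/2-1$ when $\beta<\beta_c$, and of $0$ when $\beta>\beta_c$, with $C$ uniform on compact intervals of inverse temperature. The second result rests on a bound $Cn^{-1/10}$, also for $d\ge3$ and uniform through the critical point, on the difference between the plus and free nearest-neighbour correlations at the centre of a box of radius $n$.
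\end{abstract}

\maketitle

\section{Introduction}

A simulation of a large spin system returns one configuration at a time, while the quantities of physical interest are ensemble averages. An observable is self-averaging if one configuration determines its mean with vanishing relative error. Finite-size scaling predicts that the absolute magnetisation of a ferromagnet has this property below the critical temperature, and loses it in a narrow window that contains the critical point. Binder's method for locating phase transitions is built on this prediction \cite{Binder}.

Singhania \cite{Singhania} calls the relative variance of an observable its \emph{floor}, since no amount of sampling within one configuration removes it. For the Curie--Weiss model that paper obtains the limits $\pi/2-1$, $\sqrt2-1$ and $0$ for the floor of the absolute magnetisation above, at and below the critical temperature. On the square lattice it measures a critical floor of about $0.072$. This leaves two questions for lattice models, above all in three dimensions. Does the floor survive at the critical point, and how narrow is the window in which it changes?

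We address both for the nearest-neighbour model on tori of even side $L$. Write $R_L$ for the floor and $B_L$ for the Binder ratio. For every $d\ge2$, a positive proportion of the sizes $2L,4L,8L,\dots$ have a critical floor of at least $c(d)>0$ (Theorem~\ref{thm:critical}). Hence
\[
\limsup_{L\to\infty}R_L(\beta_c)>0,\qquad \limsup_{L\to\infty}B_L(\beta_c)>1 .
\]
We do not prove the lower bound at every size. For $d\ge3$, on any compact interval of inverse temperatures, both $R_L$ and $B_L$ are within $CL^{-1/40}/|\beta-\beta_c|$ of their off-critical limits (Theorem~\ref{thm:window}). Solving $B_L(\beta)=b$ for a fixed $b\in(1,3)$ therefore locates $\beta_c$ at a polynomial rate. Behind this is an estimate of independent interest. Under the same assumptions, plus and free boundary conditions on a box of radius $n$ give nearest-neighbour correlations at the centre that differ by at most $Cn^{-1/10}$, with one constant for all temperatures in the interval (Theorem~\ref{thm:boundary}).

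That this difference tends to zero was proved at $\beta_c$ by Aizenman, Duminil-Copin and Sidoravicius \cite{ADS}, and for $\beta>\beta_c$ by Bodineau \cite{Bodineau} and, on general amenable graphs, Raoufi \cite{Raoufi}. Exponential rates are known at each fixed $\beta>\beta_c$, with constants that depend on $\beta$ \cite{DGR,GPPS}. At $\beta_c$, polynomial decay of the boundary influence is known for $d\ge4$ \cite{EGPS}, and for $d=3$ by recent work of Pei \cite{Pei}; see also \cite{Scaling}. We claim no novelty for that case. What Theorem~\ref{thm:boundary} adds is uniformity as $\beta$ decreases to $\beta_c$, which is what bounds the window. On the torus, Liu, Panis and Slade \cite{LPS} showed for $d>4$ that $B_L$ stays away from $3$ at an inverse temperature slightly below $\beta_c$. We know of no earlier proof in three dimensions of Theorem~\ref{thm:critical}, or of the low-temperature half of Theorem~\ref{thm:window}. The high-temperature half is a short deduction from known bounds.

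Section~\ref{sec:prelim} fixes notation and lists the results we quote, and Section~\ref{sec:methods} prepares two tools. Section~\ref{sec:boundary} bounds the influence of the boundary, and Section~\ref{sec:window} deduces the width of the window. Section~\ref{sec:critical} treats the critical point by comparing a torus with its double covers. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} describe the limits of the results and what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Ising model}

On a finite graph, a configuration of spins $\sigma_x=\pm1$ has weight $\exp(\sum_{e}J_e\sigma_e+\sum_xh_x\sigma_x)$. Here $\sigma_A=\prod_{x\in A}\sigma_x$, and an edge $e$ is identified with its pair of endpoints. Unless stated otherwise, $J_e=\beta$ and $h_x=0$. Let $\Lambda_n=\{-n,\dots,n\}^d$, let $|x|$ be the maximum norm, and let $\be=(1,0,\dots,0)$. We write $\av{\cdot}^{\fr}_{\Lambda_n}$ and $\av{\cdot}^+_{\Lambda_n}$ for free and plus boundary conditions, and add a subscript $h$ for a uniform field. Put
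\[
\pi_n=\av{\sigma_0}^+_{\Lambda_n},\qquad m_*=\lim_{n\to\infty}\pi_n,\qquad \beta_c=\inf\{\beta:m_*>0\}.
\]
For $h>0$ there is a unique Gibbs state $\av{\cdot}_h$ on $\Z^d$. It is the limit of the free, plus and periodic states, and its spin covariances tend to zero with distance \cite{FV}. Put $m(h)=\av{\sigma_0}_h$ and $E(h)=\av{\sigma_0\sigma_\be}_h$.

Throughout, $L\ge4$ is even, and $\av{\cdot}_L$ is the zero-field state on $\T_L=(\Z/L\Z)^d$. We fix a compact interval $I\subset(0,\infty)$ containing $\beta_c$ and take $\beta\in I$. Constants $c,C>0$ depend only on $d$ and $I$. Sections~\ref{sec:methods}--\ref{sec:window} assume $d\ge3$.

\subsection{The floor and the Binder ratio}

\begin{definition}
With $M=L^{-d}\sum_{x\in\T_L}\sigma_x$, set
\[
q_L=\av{M^2}_L^{1/2},\qquad R_L=\frac{\Var_L(|M|)}{\av{|M|}_L^2},\qquad B_L=\frac{\av{M^4}_L}{\av{M^2}_L^2}.
\]
\end{definition}

By the Lee--Yang theorem, in the form given by Newman \cite{Newman75}, there are numbers $\alpha_j>0$ such that, for complex $z$,
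\begin{equation}\label{eq:LY}
\av{e^{zM/q_L}}_L=\prod_j\Bigl(1+\frac{z^2}{\alpha_j^2}\Bigr),\qquad
\sum_j\alpha_j^{-2}=\frac12,\qquad \sum_j\alpha_j^{-4}=\frac{3-B_L}{12}.
\end{equation}
Together with H\"older's inequality $\av{M^2}^3\le\av{|M|}^2\av{M^4}$, this gives
\begin{equation}\label{eq:basic}
1+R_L\le B_L\le3,\qquad \av{e^{uM/q_L}}_L\le e^{u^2/2}\quad(u\in\mathbb R).
\end{equation}

\subsection{Classical inequalities}

We use the Griffiths and FKG inequalities, and the resulting monotonicity in couplings, fields and volume, in their standard forms \cite{FV}. The function $m$ is the derivative of the pressure, and it is concave on $(0,\infty)$ by the GHS inequality.

Suppose two systems on the same finite set have $J_e\ge|J'_e|$ and $h_x\ge|h'_x|$. Then $|\av{\sigma_B}'|\le\av{\sigma_B}$ \cite{Ginibre}, and Lebowitz \cite{Lebowitz} showed that
\begin{equation}\label{eq:Leb}
\av{\sigma_B}-\av{\sigma_B}'\ge\bigl|\av{\sigma_A}\av{\sigma_A\sigma_B}'-\av{\sigma_A\sigma_B}\av{\sigma_A}'\bigr|.
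\end{equation}

Let $(D\varphi)_x=\sum_{y\sim x}(\varphi_x-\varphi_y)$, and write $(f,g)=\sum_xf_xg_x$. On $\T_L$, in any uniform field, Gaussian domination \cite{FSS} states that
\begin{equation}\label{eq:GD}
\av{e^{(D\varphi,\sigma)}}\le e^{(\varphi,D\varphi)/(2\beta)}\qquad\text{for all real }\varphi.
\end{equation}
Its second-order term is the infrared bound, $\av{(f,\sigma)^2}_L\le\beta^{-1}(f,D^{-1}f)$ whenever $\sum_xf_x=0$.

Near the critical point, for $d\ge3$, we use
\begin{equation}\label{eq:near}
m_*(\beta_c)=0,\qquad m_*^2\ge c(\beta-\beta_c)\ \ (\beta>\beta_c),\qquad \chi\le C(\beta_c-\beta)^{-2}\ \ (\beta<\beta_c),
\end{equation}
where $\chi$ is the susceptibility on $\Z^d$. These are from \cite{ADS}, \cite{ABF} and \cite{AG,FFS} respectively. The last combines the Aizenman--Graham inequality with the infrared bound. Finally,
\begin{equation}\label{eq:tree}
3-B_L\le2\chi^2L^{-d}\qquad(\beta<\beta_c).
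\end{equation}
This is Aizenman's tree diagram bound \cite{Aizenman}, summed over the torus, together with the fact that the susceptibility of the torus is at most $\chi$ \cite[Proposition~1.7]{LPS}.

\section{Methods}\label{sec:methods}

\subsection{Random currents}

A current $\bn$ assigns a non-negative integer to each edge. Its weight is $w(\bn)=\prod_eJ_e^{\bn(e)}/\bn(e)!$, and its source set $\partial\bn$ consists of the vertices at which the total current is odd. A field $h$ is represented by edges of coupling $h$ that join every vertex to an extra ghost vertex. The sum $Z=\sum_{\partial\bn=\varnothing}w(\bn)$ is the partition function, up to a factor that depends only on the number of vertices, and $\av{\sigma_u\sigma_v}=Z^{-1}\sum_{\partial\bn=\{u,v\}}w(\bn)$ for $u\ne v$ \cite{Aizenman}.

Let $G_2$ be a subgraph of $G_1$, with the same couplings, and let $\bn_i$ be a current on $G_i$. Let $\Gamma$ be the graph formed by the vertices of $G_2$ and those edges \emph{of $G_2$} on which $\bn_1+\bn_2>0$. The switching lemma for nested graphs \cite[Lemma~2.2]{ADS} gives, for distinct $u,v\in G_2$,
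\begin{equation}\label{eq:switch}
\sum_{\substack{\partial\bn_1=\varnothing\\ \partial\bn_2=\{u,v\}}}w(\bn_1)w(\bn_2)
=\sum_{\substack{\partial\bn_1=\{u,v\}\\ \partial\bn_2=\varnothing}}w(\bn_1)w(\bn_2)\,\mathbf 1\{u\leftrightarrow v\text{ in }\Gamma\}.
\end{equation}

\subsection{The lower tail of the energy}

For a finite $S\subset\Z^d$ put $H_S=\sum_{x\in S}\sigma_x\sigma_{x+\be}$. Gaussian domination controls linear statistics at every temperature. We transfer this control to $H_S$ by an exponential version of Newman's domination argument \cite{Newman80}.

\begin{lemma}\label{lem:tail}
There is $C_0=C_0(d,I)$ such that, for all $h>0$, $\lambda\ge0$ and finite $S$,
\[
\av{e^{-\lambda H_S}}_h\le\exp\bigl(-\lambda E(h)|S|+C_0\lambda^2|S|^{5/3}\bigr).
\]
\end{lemma}

\begin{proof}
A bar denotes centring under $\av{\cdot}_h$. Let $f=\mathbf 1_S+\mathbf 1_{S+\be}$ and $\Phi=(f,\sigma)$. Let $P$ be the transition operator of simple random walk, so that $D=2d(1-P)$, and put $\varphi=(2d)^{-1}\sum_{j<k}P^jf$. Then $\varphi$ is non-negative and finitely supported, and $D\varphi=f-P^kf$. The Green function of the walk is at most $C(1+|x|)^{2-d}$, and its sum over any set of $a$ points is at most $Ca^{2/d}$. Hence
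\[
(\varphi,D\varphi)\le(\varphi,f)\le C|S|^{1+2/d}\le C|S|^{5/3}.
\]
Apply \eqref{eq:GD} to $\pm\lambda\varphi$ and let $L\to\infty$. Then let $k\to\infty$. The variables $(P^kf,\sigma)$ are bounded by $2|S|$ and have mean $\av{\Phi}_h$. Their variance tends to zero, because $\max P^kf\to0$ and the spin covariances decay. We obtain
\begin{equation}\label{eq:linear}
\av{e^{\pm\lambda\bar\Phi}}_h\le\exp\bigl(C\lambda^2|S|^{5/3}\bigr).
\end{equation}

Both functions $\sigma_x+\sigma_y\pm\sigma_x\sigma_y$ are increasing. So are $U=(\Phi-H_S)/2$ and $W=(\Phi+H_S)/2$, which satisfy $U+W=\Phi$ and $U-W=-H_S$. By the FKG and Jensen inequalities,
\[
\av{e^{\lambda\bar U}}_h\le\av{e^{\lambda\bar U}}_h\av{e^{\lambda\bar W}}_h\le\av{e^{\lambda\bar\Phi}}_h,
\]
and in the same way $\av{e^{-\lambda\bar W}}_h\le\av{e^{-\lambda\bar\Phi}}_h$. One more use of FKG gives $\av{e^{-\lambda\bar H_S}}_h\le\av{e^{\lambda\bar U}}_h\av{e^{-\lambda\bar W}}_h$, and \eqref{eq:linear} completes the proof.
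\end{proof}

\section{The influence of the boundary}\label{sec:boundary}

Fix $n\ge1$ and $h>0$, and write $\Lambda=\Lambda_n$. We shall bound the energy gap
\[
\Delta=E(h)-\max_{e\subset\Lambda}\av{\sigma_e}^{\fr}_\Lambda\in[0,1],
\]
and may assume $\Delta>0$. The gap has two opposing effects on a pair of currents. It forces a density of bridges of order at least $\Delta$, most of which lie in long chains when $\Delta$ is large compared with $h+1/n$. It also makes long chains improbable.

\subsection{The cost of deleting a set}

Let $G_2$ be $\Lambda$, with free boundary condition and no field. Let $G_1$ be $\Lambda_N$, with $N>n$, free boundary condition and field $h$. Write $\av{\cdot}_i$ and $Z_i$ for the state and the sourceless current sum of $G_i$. Let $Z_i^S$ be the part of $Z_i$ from currents that vanish on all edges touching $S$, ghost edges included. In the next proof we weaken edges instead of deleting them, an idea related to the dilution argument of Aizenman and Fern\'andez \cite{AF}.

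\begin{lemma}\label{lem:delete}
For all sufficiently large $N$, every edge $e\subset\Lambda$ has $\av{\sigma_e}_1-\av{\sigma_e}_2\ge\Delta/2$, and every non-empty $S\subseteq\Lambda_{n-1}$ has
\begin{equation}\label{eq:delete}
\frac{Z_1^S}{Z_1}\le2\exp\bigl(-c\Delta^2|S|^{1/3}\bigr)\frac{Z_2^S}{Z_2}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $\av{\cdot}_1\to\av{\cdot}_h$ as $N\to\infty$. For the second, give the edges of $\Lambda$ the same couplings $J_e\in[0,\beta]$ in both graphs. By Griffiths' inequality,
\[
\frac{\partial}{\partial J_e}\log\frac{Z_1(J)}{Z_2(J)}=\av{\sigma_e}_{1,J}-\av{\sigma_e}_{2,J}\ge0 .
\]
Let $J^S$ vanish on the lattice edges touching $S$, all of which lie in $\Lambda$, and equal $\beta$ elsewhere. For $0\le\lambda\le\beta$, let $J^\lambda$ equal $\beta-\lambda$ on the edges $\{x,x+\be\}$ with $x\in S$, and $\beta$ elsewhere. Then $J^S\le J^\lambda$, $Z_1^S\le Z_1(J^S)$ and $Z_2^S=Z_2(J^S)$. Therefore
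\[
\frac{Z_1^S/Z_1}{Z_2^S/Z_2}\le\frac{Z_1(J^\lambda)/Z_1}{Z_2(J^\lambda)/Z_2}=\frac{\av{e^{-\lambda H_S}}_1}{\av{e^{-\lambda H_S}}_2}.
\]
By Jensen's inequality the denominator is at least $\exp(-\lambda(E(h)-\Delta)|S|)$. By Lemma~\ref{lem:tail}, the limit of the right side as $N\to\infty$ is then at most $\exp(-\lambda\Delta|S|+C_0\lambda^2|S|^{5/3})$. Enlarge $C_0$ so that $2C_0\min I\ge1$, and take $\lambda=\Delta|S|^{-2/3}/(2C_0)\le\beta$. The exponent becomes $-\Delta^2|S|^{1/3}/(4C_0)$. There are finitely many sets $S$, so \eqref{eq:delete} holds for all of them once $N$ is large.
\end{proof}

\subsection{Counting bridges}

The count in the next proof is a quantitative relative of the Burton--Keane argument \cite{BK}, which was applied to currents in \cite{ADS,Raoufi}.

\begin{proposition}\label{prop:gap}
For all $n\ge1$ and $h>0$,
\[
E(h)-\av{\sigma_0\sigma_\be}^{\fr}_{\Lambda_{2n}}\le C\,(h+1/n)^{1/8}.
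\]
\end{proposition}

\begin{proof}
Since $\Lambda\subseteq x+\Lambda_{2n}$ for every $x\in\Lambda$, the left side is at most $\Delta$. Put $\eta=h+1/n$. We may assume $\eta\le1/4$. Take $N$ as in Lemma~\ref{lem:delete}, and give a pair of sourceless currents on $G_1$ and $G_2$ the probability $w(\bn_1)w(\bn_2)/(Z_1Z_2)$. Call an edge $e$ a \emph{link} if $\bn_1(e)=1$, $\bn_2(e)=0$, and $e$ is a bridge of $\Gamma$.

\emph{Links are frequent.} For an edge $e=\{u,v\}$ of $\Lambda$, \eqref{eq:switch} gives
\[
\av{\sigma_e}_1-\av{\sigma_e}_2=\frac1{Z_1Z_2}\sum_{\substack{\partial\bn_1=\{u,v\}\\ \partial\bn_2=\varnothing}}w(\bn_1)w(\bn_2)\,\mathbf 1\{u\not\leftrightarrow v\text{ in }\Gamma\}.
\]
In every contributing pair both currents vanish on $e$. Raising $\bn_1(e)$ to $1$ multiplies the weight by $\beta$, and is a bijection onto the sourceless pairs in which $e$ is a link. Thus
\[
\Prob(e\text{ is a link})=\beta\bigl(\av{\sigma_e}_1-\av{\sigma_e}_2\bigr)\ge\beta\Delta/2 .
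\]
The box has at least $|\Lambda|$ edges, so the number $\mathcal L$ of links has $\E\mathcal L\ge\beta\Delta|\Lambda|/2$.

\emph{Links form few chains.} Mark a vertex $x\in\Lambda$ if $|x|=n$ or if $\bn_1$ is positive on its ghost edge. The mean current on that edge is $h\av{\sigma_x}_1\le h$. So the number $\mathcal M$ of marked vertices has $\E\mathcal M\le(d/n+h)|\Lambda|\le d\eta|\Lambda|$.

Remove the links from $\Gamma$, and call the resulting components \emph{beads}. Since links are bridges, the beads and links form a forest. Consider a bead with no marked vertex. The only edges that leave it and carry current are links. As $\bn_1$ is sourceless, their number is even. Every leaf of the forest therefore contains a marked vertex.

Call a bead \emph{special} if it contains a marked vertex or has degree at least three. A forest has no more vertices of degree at least three than leaves, so there are at most $2\mathcal M$ special beads. All other beads have degree zero or two. The links thus split into \emph{chains}, that is, paths of the forest whose ends are special and whose interior beads are not. The chains are the edges of a forest on the special beads, so there are at most $2\mathcal M$ of them.

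Fix an integer $k\ge2$. Let $\mathcal X$ count the pairs of links that lie on a common chain with exactly $k$ beads between them. A chain of $\ell$ links contributes at least $\ell-k$ such pairs, so
\begin{equation}\label{eq:count}
\mathcal L\le2k\mathcal M+\mathcal X .
\end{equation}

\emph{Long chains are rare.} Take a pair counted by $\mathcal X$, and let $S$ be the union of the $k$ beads between its links. Write the links as $\{u,u'\}$ and $\{y,y'\}$, with $u,y\in S$. Then $u\ne y$, $u'\ne y'$ and $S\subseteq\Lambda_{n-1}$. The set $S$ is connected in $\Gamma$, and $|S|\ge\max(k,|u-y|)$. Apart from the two links, no edge leaving $S$ carries current.

Let $z(S;u,y)$ be the total weight of pairs of currents on the edges inside $S$ that have sources $\{u,y\}$ and $\varnothing$ and whose sum connects $S$. Outside $S$, the first current has sources $\{u',y'\}$. Its total weight there is at most $Z_1^S$, because a correlation is at most one. For given $u,u',y,y'$ and $S$, the situation just described therefore has probability at most
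\[
\beta^2z(S;u,y)\,\frac{Z_1^S}{Z_1}\,\frac{Z_2^S}{Z_2}
\le2\beta^2e^{-c\Delta^2|S|^{1/3}}\,z(S;u,y)\Bigl(\frac{Z_2^S}{Z_2}\Bigr)^2,
\]
by \eqref{eq:delete}. Now take two currents that both live on $G_2$, with sources $\{u,y\}$ and $\varnothing$, and decompose according to the cluster of $u$ in their sum. This gives
\[
\sum_{S\ni u,y}z(S;u,y)\Bigl(\frac{Z_2^S}{Z_2}\Bigr)^2=\av{\sigma_u\sigma_y}_2\le1 .
\]
We can therefore sum over $S$, and then over $u,u',y,y'$, to bound $\E\mathcal X$. Taking expectations in \eqref{eq:count} and dividing by $|\Lambda|$ yields
\begin{equation}\label{eq:self}
\Delta\le Ck\eta+C\sum_{y\in\Z^d}\exp\bigl(-c\Delta^2\max(k,|y|)^{1/3}\bigr).
\end{equation}

Take $k=\lceil\eta^{-5/6}\rceil\ge2$, and suppose $\Delta\ge\eta^{1/8}$. Then $\Delta^2\ge k^{-3/10}$, so $\Delta^2j^{1/3}\ge j^{1/30}$ for all $j\ge k$. The sum in \eqref{eq:self} is then at most $C/k$, which gives $\Delta\le C\eta^{1/6}$. In either case $\Delta\le C\eta^{1/8}$.
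\end{proof}

\subsection{A rate that is uniform in the temperature}

\begin{theorem}[Uniform boundary estimate]\label{thm:boundary}
Let $d\ge3$. For all $\beta\in I$ and $n\ge1$,
\[
0\le\av{\sigma_0\sigma_\be}^+_{\Lambda_n}-\av{\sigma_0\sigma_\be}^{\fr}_{\Lambda_n}\le Cn^{-1/10}.
\]
\end{theorem}

\begin{proof}
The lower bound is Griffiths' inequality. For the upper bound we compare the plus boundary condition with a field $h>0$. Let $p_n(h)$ be the pressure of $\Lambda_n$ with plus boundary condition, and $p(h)$ its limit. Tiling $\Z^d$ by copies of $\Lambda_n$ shows that $|p_n-p|\le C/n$, uniformly in the field. For $s>0$, convexity of the pressures and concavity of $m$ give
\[
p_n'(h)\le\frac{p_n(h+s)-p_n(h)}s\le m(h+s)+\frac C{ns}\le m(h)+\frac sh+\frac C{ns}.
\]
The derivative $p_n'(h)$ is the average of $\av{\sigma_x}^+_{\Lambda_n,h}$ over $x\in\Lambda_n$, and each term is at least $\av{\sigma_0}^+_{\Lambda_{2n},h}$. Taking $s=\sqrt{h/n}$ we find
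\[
\av{\sigma_0}^+_{\Lambda_{2n},h}\le m(h)+C(hn)^{-1/2}.
\]
The same bound holds for the spins at $0$ and $\be$ in $\Lambda_{2n+1}$. The function $\sigma_0+\sigma_\be-\sigma_0\sigma_\be$ is increasing, so its mean in the plus box is at least its mean in $\av{\cdot}_h$. Hence
\[
\av{\sigma_0\sigma_\be}^+_{\Lambda_{2n+1}}\le\av{\sigma_0\sigma_\be}^+_{\Lambda_{2n+1},h}\le E(h)+C(hn)^{-1/2}.
\]
Combine this with Proposition~\ref{prop:gap} at $h=n^{-4/5}$, where both errors are of order $n^{-1/10}$. Monotonicity in the volume gives the statement for every radius.
\end{proof}

\section{The critical window}\label{sec:window}

\subsection{Concentration of the magnetisation}

Lebowitz \cite{Lebowitz} used \eqref{eq:Leb} to pass from equality of energies to equality of even correlations. We need a quantitative form of that step.

\begin{lemma}\label{lem:moments}
For $1\le n<L$,
\begin{align}
\av{M^j}_L&\le\pi_n^j+C(n/L)^d\qquad(j=2,4),\label{eq:upper}\\
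q_L^2&\ge\pi_n^2-Cn^{-1/30}.\label{eq:lower}
\end{align}
The first bound also holds for $d=2$.
\end{lemma}

\begin{proof}
For \eqref{eq:upper} we may assume $2n+2\le L$. All but a fraction $C(n/L)^d$ of the $j$-tuples of sites have pairwise distances greater than $2n+2$. For such a tuple, fix all spins outside the boxes of radius $n$ around its sites to be $+1$. This increases the correlation and makes it equal to $\pi_n^j$.

For \eqref{eq:lower} we may assume that $n$ is large. Put $\ell=\lfloor n/2\rfloor$ and $r=\lceil n^{1/30}\rceil\le\ell/4$. Let $G^+(x)$ and $G^{\fr}(x)$ be the values of $\av{\sigma_0\sigma_x}$ in $\Lambda_\ell$ under the two boundary conditions. Every $x\in\Lambda_\ell$ has $\av{\sigma_x}^+_{\Lambda_\ell}\ge\pi_n$, so $G^+\ge\pi_n^2$ on $\Lambda_\ell$.

Let $\{u,v\}$ be an edge of $\Lambda_r$. By Theorem~\ref{thm:boundary} and monotonicity in the volume, its plus and free correlations in $\Lambda_\ell$ differ by at most $Cn^{-1/10}$. Apply \eqref{eq:Leb} with $\sigma_A=\sigma_0\sigma_u$ and $\sigma_B=\sigma_u\sigma_v$, and divide by $G^+(u)G^+(v)$. This gives
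\[
\Bigl|\frac{G^{\fr}(u)}{G^+(u)}-\frac{G^{\fr}(v)}{G^+(v)}\Bigr|\le\frac{Cn^{-1/10}}{\pi_n^4}.
\]
The ratio equals $1$ at the origin. Summing along a path, it is at least $1-\theta/\pi_n^4$ throughout $\Lambda_r$, where $\theta=Crn^{-1/10}$. It follows that
\begin{equation}\label{eq:free}
G^{\fr}(x)\ge\pi_n^2-\sqrt\theta\qquad(x\in\Lambda_r).
\end{equation}
Indeed, this is trivial if $\pi_n^2\le\sqrt\theta$, and otherwise $G^{\fr}\ge\pi_n^2-\theta/\pi_n^2$.

Let $M_Q$ be the average spin in a cube $Q\subset\T_L$ of side $r$. As $\Lambda_\ell$ is a subgraph of $\T_L$, \eqref{eq:free} gives $\av{M_Q^2}_L\ge\pi_n^2-\sqrt\theta$. Translation invariance gives $\av{M_QM}_L=q_L^2$. With $f=r^{-d}\mathbf 1_Q-L^{-d}$, the infrared bound then yields
\[
\av{M_Q^2}_L-q_L^2=\av{(f,\sigma)^2}_L\le\frac C{L^d}\sum_{\xi\ne0}\frac{|\hat f(\xi)|^2}{|\xi|^2}\le Cr^{2-d},
\]
where $\xi$ runs over the frequencies of the torus. For the last step use $|\hat f|\le1$ when $|\xi|\le1/r$, and Parseval's identity when $|\xi|>1/r$. Both $\sqrt\theta$ and $r^{2-d}$ are at most $Cn^{-1/30}$.
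\end{proof}

\begin{theorem}[Uniform concentration]\label{thm:conc}
Let $d\ge3$. For all $\beta\in I$, $n\ge1$ and even $L\ge4$,
\begin{equation}\label{eq:conc}
0\le\pi_n^2-m_*^2\le Cn^{-1/30},\qquad \bigl\langle(|M|-m_*)^2\bigr\rangle_L\le CL^{-1/40}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:upper}, $\limsup_Lq_L^2\le m_*^2$. Letting $L\to\infty$ in \eqref{eq:lower} gives the first claim. Now take $n=\lfloor L^{3/4}\rfloor$ and $\delta=L^{-1/40}$. Lemma~\ref{lem:moments} gives $\av{M^4}_L\le\pi_n^4+C\delta^2$ and $q_L^2\ge\pi_n^2-C\delta$. Therefore
\begin{equation}\label{eq:four}
\bigl\langle(M^2-m_*^2)^2\bigr\rangle_L\le(\pi_n^2-m_*^2)^2+C\delta^2+C\delta m_*^2\le C\delta(\delta+m_*^2).
\end{equation}
If $m_*^2\ge\delta$, use $(|M|-m_*)^2\le(M^2-m_*^2)^2/m_*^2$. Otherwise use $(|M|-m_*)^2\le|M^2-m_*^2|$ and the Cauchy--Schwarz inequality.
\end{proof}

At $\beta_c$ the first bound in \eqref{eq:conc} says that $\pi_n$ decays polynomially, which for $d=3$ is Pei's theorem \cite{Pei}.

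\begin{remark}
The mean $\widehat M$ of $k$ uniformly sampled spins differs from $M$ by at most $1/k$ in mean square. So $|\widehat M|$ estimates the spontaneous magnetisation with mean square error at most $2/k+CL^{-1/40}$, and the observer need not know on which side of $\beta_c$ the system lies.
\end{remark}

\subsection{The floor off criticality}

Put $(R_\infty,B_\infty)=(\pi/2-1,\,3)$ for $\beta<\beta_c$, and $(R_\infty,B_\infty)=(0,1)$ for $\beta>\beta_c$.

\begin{theorem}[Polynomial window]\label{thm:window}
Let $d\ge3$. For all $\beta\in I\setminus\{\beta_c\}$ and even $L\ge4$,
\[
|R_L-R_\infty|+|B_L-B_\infty|\le\frac{CL^{-1/40}}{|\beta-\beta_c|}.
\]
\end{theorem}

\begin{proof}
Let $\beta>\beta_c$ and $\delta=L^{-1/40}$. If $m_*^2/\delta$ exceeds a sufficiently large constant, then $q_L^2\ge m_*^2/2$ by \eqref{eq:lower}, and \eqref{eq:four} gives
\[
B_L-1=\frac{\Var_L(M^2)}{q_L^4}\le\frac{C\delta}{m_*^2}.
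\]
Otherwise the same bound holds because $B_L\le3$. Now use $R_L\le B_L-1$ and \eqref{eq:near}.

Let $\beta<\beta_c$ and $g=3-B_L\in(0,2]$. By \eqref{eq:near} and \eqref{eq:tree}, $g^{1/4}\le CL^{-d/4}/(\beta_c-\beta)$. Since $g\le2g^{1/4}$, it remains to show that $|R_L-R_\infty|\le Cg^{1/4}$. Let $\psi$ be the characteristic function of $M/q_L$. For $|t|\le g^{-1/4}$, \eqref{eq:LY} gives $t^2/\alpha_j^2\le1/2$ for all $j$. Hence $0\le-\log\psi(t)-t^2/2\le gt^4/12$, and so $|\psi(t)-e^{-t^2/2}|\le gt^4e^{-t^2/2}$ on this range. Consequently
\[
\frac{\av{|M|}_L}{q_L}=\frac2\pi\int_0^\infty\frac{1-\psi(t)}{t^2}\,dt=\sqrt{2/\pi}+O(g^{1/4}).
\]
The left side equals $(1+R_L)^{-1/2}$ and is at least $3^{-1/2}$ by \eqref{eq:basic}. The bound on $R_L$ follows.
\end{proof}

\begin{corollary}\label{cor:binder}
Let $d\ge3$ and $b\in(1,3)$. Every solution $\beta\in I$ of $B_L(\beta)=b$ satisfies
\[
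|\beta-\beta_c|\le\frac{CL^{-1/40}}{\min(b-1,\,3-b)} .
\]
If $\beta_c$ lies in the interior of $I$, a solution exists for all large even $L$.
\end{corollary}

\begin{proof}
The bound is Theorem~\ref{thm:window}. Existence follows from that theorem at the two ends of $I$ and the continuity of $B_L$.
\end{proof}

\begin{remark}
The energy is self-averaging throughout the window. For two edges more than $2n+4$ apart, Griffiths' inequality bounds $\av{\sigma_e\sigma_{e'}}_L$ above by the square of the plus correlation in $\Lambda_n$, and each mean below by the free one. Their covariance is thus at most $Cn^{-1/10}$. Take $n=\lfloor L^{3/4}\rfloor$ and note that $\av{\sigma_e}_L\ge\tanh\beta$. For $d\ge3$, the floor of the energy is then at most $CL^{-3/40}$ on all of $I$.
\end{remark}

\section{The critical floor}\label{sec:critical}

In this section $d\ge2$. We show that if $|M|$ concentrates on $\T_{2L}$, then $q_{2L}$ cannot be appreciably smaller than $q_L$. At $\beta_c$ the sequence $q_L$ decays polynomially, so concentration must fail often.

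\subsection{Double covers}

Let $G$ be a finite graph with vertex set $V$, and attach a sign $\tau_e$ to each edge. The associated double cover $\widetilde G$ has vertex set $V\times\{1,2\}$. Above an edge with $\tau_e=1$ it has the two edges that stay within the layers. Above an edge with $\tau_e=-1$ it has the two edges that change layer.

Covers are known to favour percolation \cite{BS}, and Ruozzi \cite{Ruozzi} bounded the partition function of a ferromagnet on a cover. We need a comparison of moment generating functions. Its proof uses the classical sum and difference of two copies of the spins \cite{Ginibre}.

\begin{lemma}\label{lem:cover}
For every $\beta\ge0$ and $h\ge0$, with both expectations at zero field,
\[
\Bigl\langle\exp\Bigl(h\sum_{x\in\widetilde G}\sigma_x\Bigr)\Bigr\rangle_{\widetilde G}\ge\Bigl\langle\exp\Bigl(h\sum_{x\in G}\sigma_x\Bigr)\Bigr\rangle_G^2 .
\]
\end{lemma}

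\begin{proof}
Let $\sigma,\sigma'$ be the spins of the two layers, and put $s=(\sigma+\sigma')/2$ and $t=(\sigma-\sigma')/2$. At each vertex exactly one of $s_x,t_x$ is non-zero. The two edges above $\{x,y\}$ contribute $2\beta(s_xs_y+\tau_{xy}t_xt_y)$ to the exponent, and the field contributes $2h\sum_xs_x$. For $A\subseteq V$ put
\[
F_A(h)=\sum_{s\in\{\pm1\}^A}e^{2\beta\sum_{e\subset A}s_e+2h\sum_{x\in A}s_x},\qquad
F_A^\tau=\sum_{t\in\{\pm1\}^A}e^{2\beta\sum_{e\subset A}\tau_et_e},
\]
and $F_A=F_A(0)$. Summing over the support $A$ of $s$, the partition function of $\widetilde G$ in field $h$ is $\sum_AF_A(h)F^\tau_{V\setminus A}$. When $\tau\equiv1$ this is the square of the partition function of $G$.

For $x\notin A$,
\begin{equation}\label{eq:add}
\frac{F^\tau_{A\cup\{x\}}}{F^\tau_A}=2\Bigl\langle\prod_{y\in A,\ y\sim x}\bigl(\cosh2\beta+\tau_{xy}t_xt_y\sinh2\beta\bigr)\Bigr\rangle^\tau_A,
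\end{equation}
where $\av{\cdot}_A^\tau$ is the Ising state on $V$ with couplings $2\beta\tau_e$ inside $A$ and zero elsewhere. Expand the product. When $\tau\equiv1$, Griffiths' inequalities show that \eqref{eq:add} increases with $A$. Thus $\log F_A$ is supermodular, and so is $A\mapsto\log F_{V\setminus A}$. The probability measure $\mu(A)\propto F_AF_{V\setminus A}$ therefore satisfies the FKG lattice condition.

For general $\tau$, each term of the expansion is at most its value for $\tau\equiv1$, by the comparison inequality stated before \eqref{eq:Leb}. So $F_A^\tau/F_A$ decreases with $A$, and $f_1(A)=F^\tau_{V\setminus A}/F_{V\setminus A}$ is increasing. The function $f_2(A)=F_A(h)/F_A$ is increasing as well, by Griffiths' inequalities. The FKG inequality gives $\mu(f_1f_2)/\mu(f_1)\ge\mu(f_2)$, which is the assertion.
\end{proof}

\begin{lemma}\label{lem:double}
For every $\beta$ and $L$ we have $q_L\le2^{d/2}q_{2L}$. For every $\eta>0$ there is $\varepsilon>0$, depending only on $d$ and $\eta$, such that
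\[
R_{2L}\le\varepsilon\quad\text{implies}\quad q_L\le(1+\eta)\,q_{2L}.
\]
\end{lemma}

\begin{proof}
Doubling one side of a torus gives a double cover, with $\tau=-1$ on the edges that cross a coordinate hyperplane. Using Lemma~\ref{lem:cover} once in each direction,
\[
\bigl\langle\cosh\bigl(h(2L)^dM\bigr)\bigr\rangle_{2L}\ge\bigl\langle\cosh(hL^dM)\bigr\rangle_L^{2^d}\ge\cosh(hL^dq_L)^{2^d}.
\]
The second step is Jensen's inequality for the convex function $x\mapsto\cosh\sqrt x$. Let $Y=|M|/q_{2L}$ on $\T_{2L}$, let $\rho=q_L/q_{2L}$, and put $u=h(2L)^dq_{2L}$. Then
\begin{equation}\label{eq:cosh}
\av{\cosh(uY)}_{2L}\ge\cosh(2^{-d}u\rho)^{2^d}\qquad(u\ge0).
\end{equation}
The terms of order $u^2$ give $\rho^2\le2^d$.

For the second claim fix $u=2(2^d+1)/\eta$. We have $\av{(Y-1)^2}_{2L}=2-2(1+R_{2L})^{-1/2}\le R_{2L}$, and $\av{e^{2uY}}_{2L}\le2e^{2u^2}$ by \eqref{eq:basic}. Split according to whether $Y\le1+\eta/2$. The Chebyshev and Cauchy--Schwarz inequalities give
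\[
\av{\cosh(uY)}_{2L}\le e^{u(1+\eta/2)}+\bigl(8\eta^{-2}R_{2L}\,e^{2u^2}\bigr)^{1/2}\le2e^{u(1+\eta/2)},
\]
provided $R_{2L}\le\varepsilon:=\eta^2e^{-2u^2}/8$. The right side of \eqref{eq:cosh} is at least $2^{-2^d}e^{u\rho}$. Hence $\rho\le1+\eta/2+(2^d+1)(\ln2)/u\le1+\eta$.
\end{proof}

\subsection{The floor does not vanish}

\begin{theorem}[Critical floor]\label{thm:critical}
Let $d\ge2$ and $\beta=\beta_c$. There are $c,C>0$, depending only on $d$, such that for every even $L\ge4$ and every integer $K\ge C\ln L$,
\[
\#\bigl\{1\le k\le K:\ R_{2^kL}\ge c\bigr\}\ge cK .
\]
At each of these sizes the Binder ratio is at least $1+c$.
\end{theorem}

\begin{proof}
There is $a=a(d)>0$ with $q_L\le CL^{-a}$ for all even $L$. For $d\ge3$ this is Theorem~\ref{thm:conc}, with $a=1/80$. For $d=2$, the crossing estimates of \cite{DHN} give $\pi_n\le Cn^{-c}$ at $\beta_c$, and we use \eqref{eq:upper} with $n=\lfloor\sqrt L\rfloor$.

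Choose $\eta$ with $1+\eta=2^{a/2}$, and take $\varepsilon$ from Lemma~\ref{lem:double}. Let $j$ be the number of $k\in\{1,\dots,K\}$ with $R_{2^kL}>\varepsilon$. Correlations are non-negative, so $q_L\ge L^{-d/2}$. Applying Lemma~\ref{lem:double} at each of the $K$ doublings gives
\[
L^{-d/2}\le q_L\le2^{dj/2}\,2^{aK/2}\,q_{2^KL}\le C\,2^{dj/2-aK/2}.
\]
Thus $j\ge aK/d-\log_2L-C$. This is at least $aK/(2d)$ once $K$ exceeds a sufficiently large multiple of $\ln L$. The last statement follows from \eqref{eq:basic}.
\end{proof}

The only input from Sections~\ref{sec:methods}--\ref{sec:window} is the decay of $q_L$ at $\beta_c$. It could equally be taken from \eqref{eq:upper} and the one-arm bounds of \cite{EGPS,Pei}.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:critical} excludes self-averaging at $\beta_c$, and shows that the limit of $R_L(\beta_c)$ is positive if it exists. It falls short of $\liminf_LR_L(\beta_c)>0$. Lemma~\ref{lem:cover} shows that a cover responds to a field at least as strongly as its base, but not that concentration passes from the base to the cover, so exceptional sizes are not ruled out. Nor do we show that $B_L(\beta_c)$ stays away from the Gaussian value $3$.

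The exponents in Theorems~\ref{thm:boundary}, \ref{thm:conc} and~\ref{thm:window} are not optimised and are far from the predicted ones. Their proofs use $d\ge3$ through the Green function in Lemma~\ref{lem:tail} and through the infrared bound. Even sides are assumed so that \eqref{eq:GD} can be quoted in its standard form. Corollary~\ref{cor:binder} concerns a fixed level of the Binder ratio, and says nothing about the points where the curves for two different sizes cross.

\section{Conclusion}\label{sec:conclusion}

For $d\ge3$, the floor of the Ising magnetisation falls from $\pi/2-1$ to $0$ within a polynomially small window around $\beta_c$, while the floor of the energy vanishes uniformly across that window. At $\beta_c$ itself, in every dimension $d\ge2$, the floor of the magnetisation is bounded below on a positive proportion of dyadic scales. At those sizes the value of $|M|$ in a fully observed configuration has a root mean square relative error of order one, as Singhania found numerically in the plane. The main open problem is to obtain this lower bound at every size in three dimensions.

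\end{document}
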